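# A Two-Thirds Law for Model Reuse under Drifting Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model may outlive every feature it was trained on. We ask how well it can be preserved without labels when its $d$ features are replaced $T$ times and the distribution of new features drifts. We assume a fixed instance distribution, independently drawn features that satisfy a moment condition, at least $d^2$ unlabeled instances per task, and a model of norm at most one in each feature kernel. If consecutive kernels differ by at most a known factor $e^{\delta}$, with $\delta\le1$, the minimax squared error is

$$\min\Big\{1,\ \frac{T^{1/3}+\delta^{2/3}\,T}{d}\Big\}$$

up to a factor of order $\log 2T$. A polynomial-time method attains the upper bound, with no assumption on rank, eigengaps or spectral decay. The lower bound holds for every learner. It comes from a geometric phase: small changes of the environment, whose signs cannot be observed, compose into a systematic rotation of the model. If the instance distribution may drift at the same speed, the lower bound rises to $\min\{1,\delta^{5/3}T^2/d\}$, up to logarithms.

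## 1. Introduction

Vocabularies, product catalogues and sensor networks all change while the models built on them are in use. After enough changes, none of the original features is left. The new ones also differ in kind from the old, since topics and products go in and out of fashion. Labels are seldom available after every change.

The *learnware* proposal (Zhou, 2016) calls a model *evolvable* if it can follow such an environment. Ye, Zhan, Jiang and Zhou (2018) pursue this goal with REFORM, which maps a trained model into a new feature space, and EMIT, which builds the map from the features that two tasks share. Their generalization bound concerns a fixed feature space, and depends on how good the inherited model is. It leaves open how good an inherited model *can* be after many changes in a non-stationary environment.

We answer this question, up to a logarithm, when the instance distribution is fixed and features are drawn independently from drifting distributions. Expressing a model of unit kernel norm on $d$ random features costs a squared error of order at most $1/d$. Repeated least squares can pay this price at every change, even without drift. We show that when the drift has known speed $\delta$, and unlabeled data are plentiful, the worst-case long-run price is a fraction $\delta^{2/3}$ of it. A small error $\epsilon$, well above $1/d$, can therefore be maintained for about

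$$\min\{(\epsilon d)^3,\ \epsilon d\,\delta^{-2/3}\}$$

complete replacements, and in the worst case no longer.

The upper bound is attained by REuse with Late Averaging, repeatedlY (RELAY), which passes only $d$ weights from one task to the next. The lower bound allows the learner to store everything it has seen.

We first state the results and describe RELAY, then discuss related work. Complete proofs are in the supplementary material at the end.

## 2. Notations

Instances are drawn from a distribution $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. The trained model $f$ and all features lie in a separable closed subspace $H$. Features are jointly measurable random functions, and every feature $\phi$ satisfies

$$\|\phi\|\le1,\qquad \|v\phi\|^2\le3\|v\|^2\quad\text{for all }v\in H. \tag{1}$$

This holds if $|\phi|\le1$. It also holds if $H$ consists of centered jointly Gaussian variables and the features have variance at most one.

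For $t=1,\dots,T$, *block* $t$ consists of $d$ features drawn from an unknown law $\pi_t$. *Task* $t$ provides $N$ new unlabeled instances, on which blocks $t-1$ and $t$ are observed. Task 1 shows block 1 and the values of $f$. All draws are independent. Thus consecutive tasks share $d$ features and no instances.

The learner sees only these values. It returns a function $\hat f$ of block $T$, and its error is $\mathbb E\|\hat f-f\|^2$.

The kernel of block $t$ is $K_t=\mathbb E_{\phi\sim\pi_t}[\phi\otimes\phi]$, so $0\preceq K_t\preceq I$. We write

$$\|f\|_{K_t}=\|K_t^{-1/2}f\|,\qquad \epsilon_t(f)=\langle f,(I+dK_t)^{-1}f\rangle=\min_g\big\{\|f-g\|^2+\|g\|_{K_t}^2/d\big\}.$$

The *drift* at step $t$ is at most $\delta$ if

$$e^{-\delta}(K_{t-1}+I/d)\preceq K_t+I/d\preceq e^{\delta}(K_{t-1}+I/d). \tag{2}$$

For example, (2) holds if $e^{-\delta}\pi_{t-1}\le\pi_t\le e^{\delta}\pi_{t-1}$.

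An *epoch* is an interval of $\tau$ consecutive blocks inside which every drift is at most $1/\tau$. The law may change arbitrarily between epochs. The letters $c,C$ denote positive absolute constants.

## 3. Model Reuse under Drift

We begin with the usual way of moving a model to new features. We then give the optimal rate and explain what limits it.

### 3.1. Reuse by Least Squares

With unlimited unlabeled data, least squares sets $f_0=f$ and $f_t=\Pi_tf_{t-1}$, where $\Pi_t$ projects onto the span of block $t$. By Pythagoras, each step adds at most $\|f-\Pi_tf\|^2$ to the squared error.

This linear accumulation occurs even without drift. Let $x_0,\dots,x_q$ be independent standard Gaussians. Draw the features as $(\sqrt\sigma x_0\pm x_i)/\sqrt2$, with a uniform sign and a uniform index $i\ge1$. Their mean $f=\sqrt{\sigma/2}\,x_0$ has kernel norm at most one.

For large $q$, all $dT$ indices are distinct with probability at least $1/2$. Each projection then multiplies the coefficient of $x_0$ by $d\sigma/(1+d\sigma)$. With $\sigma=\min\{1,T/d\}$, the error is at least $\sigma/16$.

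### 3.2. The Two-Thirds Law

**Theorem 1.** *Assume (1) and $N\ge d^2$. Suppose the learner is given a partition of the blocks into epochs, and let $\tau(t)$ be the length of the epoch containing $t$. For every $f\in H$, RELAY returns a linear combination $f_T$ of block $T$ with*

$$\mathbb E\|f_T-f\|^2\le C\sum_{t=1}^T\frac{\epsilon_t(f)}{\tau(t)^{2/3}}. \tag{3}$$

*It uses $O(d^5)$ arithmetic operations per task.*

Each change thus costs only a fraction $\tau^{-2/3}$ of the approximation error. The first and last kernels need not be comparable, and no vanished feature has to be recoverable.

**Theorem 2.** *Assume (1), $N\ge d^2$, and $\|f\|_{K_t}\le1$ for all $t$. Let $\mathcal R$ denote the minimax error.*

*(a) Over all environments with drift at most $\delta\in[0,1]$ at every step,*

$$c\min\Big\{1,\frac{T^{1/3}+\delta^{2/3}T}{d\log 2T}\Big\}\le\mathcal R\le C\min\Big\{1,\frac{T^{1/3}+\delta^{2/3}T}{d}\Big\}.$$

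*(b) Over all environments with prescribed epochs of lengths $\tau_1,\tau_2,\dots$,*

$$c\min\Big\{1,\frac{\sum_j\tau_j^{1/3}}{d\,(\log 2T)^{4/3}}\Big\}\le\mathcal R\le C\min\Big\{1,\frac{\sum_j\tau_j^{1/3}}{d}\Big\}.$$

*Both lower bounds hold for every $N$ and for jointly Gaussian features. The one in (b) holds even if the law is constant inside each epoch.*

The term $T^{1/3}/d$ is what remains without drift. The drift term takes over once $T>1/\delta$. So any positive speed eventually forces linear growth, up to the logarithm and until the error saturates. The slope $\delta^{2/3}/d$ is much larger than $\delta/d$ for small $\delta$.

### 3.3. Why Small Drifts Accumulate

The lower bound rests on the following picture. The model lies near a plane that the features describe well. A second plane is described by only about $m$ features per block. The learner can follow the orientation of this weak plane for about $m^3$ tasks, and then loses it.

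The environment tilts one strong direction toward the weak plane, waits, and tilts the other. It then undoes the two tilts in the same order. The learner sees every tilt, but the waits hide their relative signs.

Rotations do not commute, so the four tilts turn the strong plane slightly, in a direction set by the hidden signs. Repeating the loop adds up these turns. Balancing the waiting time $m^3$ against the tilting time $1/\delta$ gives the exponent $2/3$.

When the instance distribution also moves, shears can replace rotations, and the effect is stronger.

**Theorem 3.** *Let task $t$ draw its instances from $P_t$, and measure the error under $P_T$. Let $\delta\in[0,1]$, and consider all environments such that:*

- *condition (1) holds under every $P_t$;*
- *on $H$, the squared norms of consecutive $P_t$ differ by a factor of at most $e^\delta$, and all are within a factor 2 of that of $P_1$;*
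- *the kernels, computed under $P_1$, have drift at most $\delta$, and $\|f\|_{K_t}\le1$ for all $t$.*

*For every $N$, the minimax error is at least $c\min\{1,\ \delta^{5/3}T^2/(d\log^2 2T)\}$.*

The assumption of a fixed instance distribution in Theorem 2 therefore cannot be dropped.

## 4. Framework Implementation

### 4.1. A Single Transfer

A transfer has a step size $\eta$ and a damping parameter $s\in(0,1]$. Put $\rho=1/(\eta d)$. The input is a model $v$ that can be evaluated on the current instances.

Give each new feature $\phi_i$ its own group of $d$ instances, and let $\langle\cdot,\cdot\rangle_i$ be the empirical inner product on that group. For an ordering $i_1,\dots,i_d$ of the new features, compute

$$g_0=0,\qquad g_j=g_{j-1}+\eta\,\langle v-g_{j-1},\phi_{i_j}\rangle_{i_j}\,\phi_{i_j}.$$

Form $\sum_{j=0}^dc_jg_j$, where the weights $c_j\propto(j+1+sd)^2$ sum to one. The output $Mv$ is the average of this function over $\lceil(1+\rho)^2d^3\rceil$ independent uniform orderings.

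**Lemma 1.** *Let $\eta\le1/400$, let $K$ be the kernel of the new block, and put $u(\lambda)=\rho/(\lambda+\rho)$. For fixed $v\in H$, we have $\mathbb EMv=v-\gamma(K)v$, where for $\lambda\in[0,1]$*

$$0\le1-\gamma\le\min\{1,\lambda/\rho\},\qquad c\,u(u+s)^2\le\gamma\le C\,u(u+s)^2. \tag{4}$$

*Moreover,*

$$\mathbb E\|(K+\rho)(Mv-\mathbb EMv)\|^2\le\frac{C\rho^2}{d}\big\langle v,(K+1/d)(K+\rho)^{-2}v\big\rangle. \tag{5}$$

The factor $K+\rho$ in (5) is essential. It confines most of the noise to directions with small eigenvalues, where later transfers erase it.

### 4.2. Transfers within an Epoch

RELAY uses small absolute constants $\eta,\kappa$ and a large one $C_0$. It starts from $f_0=f$ and makes one transfer per task.

An epoch of length at most $C_0^3$ is first split into epochs of length one. In an epoch of length $\tau$, set

$$s=\min\{1,C_0\tau^{-1/3}\}.$$

The first $\tau-1$ transfers use the parameters $(\eta,s)$. The last, or *closing*, transfer uses $(\kappa s\eta,1)$. It removes the remaining noise before the law is allowed to jump. If some epoch is longer than $d^3$, RELAY returns zero.

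## 5. Related Work

Reuse through shared features was developed by Hou and Zhou (2018) and Ye et al. (2018). Hou, Zhang and Zhou (2017) recover old features from new ones by least squares, which is the rule of Section 3.1. Their guarantees compare an ensemble with its base models over one change. Kwon and Ham (2026) and Zheng, Huang and Zhao (2026) study transfer from sources to a target with different features. These works do not determine the optimal error along a drifting sequence of tasks.

The closest published analyses of long chains concern matrix completion from overlapping blocks. Bishop and Yu (2014) obtain bounds exponential in the chain length. Zheng and Tang (2024) obtain at most linear dependence for low-rank, incoherent, well-conditioned blocks. We need no spectral condition, but we use the random sampling of features.

Gradual domain adaptation (Kumar et al., 2020; Wang et al., 2022) studies error accumulation when the instances move and the features stay fixed. Rule and O'Leary (2022) study the label-free maintenance of readouts from drifting neural codes.

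Several of our tools are borrowed. Kernel norms and regularized approximation errors are standard for random features (Bach, 2017). Our inner loop is a doubly stochastic gradient method (Dai et al., 2014) with polynomial averaging (Shamir and Zhang, 2013). Averaging over orderings gives a U-statistic (Hoeffding, 1948), related to the unbiased moment estimators of Kong and Valiant (2017). The loss of a continuous orientation along a chain is familiar from group synchronization (Abbe et al., 2018). The rotation produced by a loop is the geometric phase of Berry (1984) and Wilczek and Zee (1984).

## 6. Conclusion

For independently drawn features and a fixed instance distribution, drift of speed $\delta$ costs $\delta^{2/3}/d$ per replacement in the long run, up to a logarithm and under the assumptions of Theorem 2.

Several questions remain open. We have not removed the logarithmic gap, treated $N<d^2$, or handled jumps at unknown times. Our lower bounds use the kernel notion of drift (2), and we do not claim them for the smaller class defined by density ratios. We also have no upper bound matching Theorem 3.

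---

# Supplementary Material

## A. Proof of Lemma 1

Let $Q_iv=\langle v,\phi_i\rangle_i\phi_i$. These maps are i.i.d. with mean $K$. Put $D_i=Q_i-K$ and $|v|_*^2=\langle v,(K+1/d)v\rangle$. By (1),

$$\mathbb E\|D_iv\|^2\le\mathbb E\|Q_iv\|^2\le\langle v,Kv\rangle+3\|v\|^2/d\le3|v|_*^2. \tag{6}$$

So $D_i$ is a bounded map from $H$ to square-integrable $H$-valued variables. Products with distinct indices are well defined, and (6) extends to complex $v$. The residual of a pass is

$$v-g_j=(I-\eta Q_{i_j})\cdots(I-\eta Q_{i_1})v. \tag{7}$$

**The mean.** Independence gives $\gamma(\lambda)=\sum_jc_j(1-\eta\lambda)^j$. Put $y=\lambda/\rho=\eta d\lambda$, so that $u=1/(1+y)$. Bernoulli's inequality gives the first part of (4).

The normalizer of the weights lies in $[d^3/3,18d^3]$. For $0\le w<1$ we have $\sum_jw^j=1/(1-w)$ and $\sum_j(j+1)^2w^j\le2/(1-w)^3$. Hence

$$\gamma\le\min\{1,\ 12/y^3+6s^2/y\}\le Cu(u+s)^2.$$

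For $j\le du/2$ we have $(1-\eta\lambda)^j\ge1/2$. The unnormalized weights of these indices sum to at least

$$\int_0^{du/2}(z+sd)^2\,dz\ge d^3u(u+s)^2/32.$$

This proves (4).

**Expansion.** First average over all $d!$ orderings. Substitute $I-\eta Q_i=A-\eta D_i$ in (7), where $A=I-\eta K$. The averaged residual becomes $\gamma(K)v+\sum_{l=1}^dU_l$. Here $U_l$ is the average, over ordered $l$-tuples of distinct indices, of

$$h_l=(-\eta)^l\sum_{j=l}^dc_j\sum_{a_0+\dots+a_l=j-l}A^{a_l}D_l\cdots A^{a_1}D_1A^{a_0}v.$$

The kernel $h_l$ has mean zero in each argument, so terms with different index sets are orthogonal. The $U_l$ are therefore mutually orthogonal, also after multiplication by $K+\rho$, and

$$\mathbb E\|(K+\rho)U_l\|^2\le\binom dl^{-1}\mathbb E\|(K+\rho)h_l\|^2\le(l/d)^l\,\mathbb E\|(K+\rho)h_l\|^2. \tag{8}$$

**A contour formula.** Put $b=1+l/d$, and let $\Gamma$ be the boundary of the triangle with vertices $b$ and $\pm ib/2$. It encloses $[1/2,1]$, and every $a$ in this interval is at distance at least $(b-a)/3$ from it. Therefore $Z=\eta(w-A)^{-1}$ satisfies

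$$|Z|\preceq3(K+l\rho)^{-1}\qquad(w\in\Gamma). \tag{9}$$

Let $p(w)=\sum_{j=0}^dc_jw^j$. Expanding the resolvents at infinity gives

$$h_l=\frac{(-1)^l}{2\pi i\,\eta}\oint_\Gamma p(w)\,ZD_lZ\cdots D_1Zv\,dw.$$

Extend $c_j$ as a quadratic polynomial in $j$, and let $\nabla$ be the forward difference. Summing geometric series gives $p=p_0-w^{d+1}p_{d+1}$, where

$$p_n(w)=\sum_{r=0}^2(\nabla^rc)_n\frac{w^r}{(1-w)^{r+1}}.$$

The term $p_0$ contributes zero, because its integrand is analytic outside $\Gamma$ and is $O(|w|^{-3})$.

We have $|(\nabla^rc)_{d+1}|\le Cd^{-1-r}$. On $\Gamma$ we have $|1-w|\ge1/(3d)$ and $|w|\le2$. Hence $|p_{d+1}|\le C$ there.

On a slanted side, parametrized from $b$ by $z\in[0,1]$, we have $|w|\le b(1-z/2)$. On the vertical side, $|w|\le b/2$. Thus

$$\eta^{-1}\oint_\Gamma|w^{d+1}p_{d+1}(w)|\,|dw|\le Ce^l\rho. \tag{10}$$

**The variance.** Write $\mathcal Q=\langle v,(K+1/d)(K+\rho)^{-2}v\rangle$. By (6) and (9), for any $z$ independent of $D_i$,

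$$|Zv|_*^2\le9\mathcal Q,\qquad\mathbb E|ZD_iz|_*^2\le\frac{27}{l\rho}\mathbb E|z|_*^2,\qquad\mathbb E\|(K+\rho)ZD_iz\|^2\le27\,\mathbb E|z|_*^2.$$

Use the middle inequality $l-1$ times and each of the others once. Minkowski's inequality, (8) and (10) give

$$\mathbb E\|(K+\rho)U_l\|^2\le\frac{C\rho^2}{d}\,l\,(27e^2\eta)^{l-1}\mathcal Q.$$

Since $27e^2\eta<1/2$, the sum over $l$ is at most $C\rho^2\mathcal Q/d$.

**Sampling the orderings.** By (6), $\mathbb E\|(I-\eta Q_i)z\|^2\le(1+1/d)\|z\|^2$. So the weighted residual of one pass has second moment at most $e\|v\|^2$.

Sampling the orderings leaves the mean unchanged, and adds at most $e\|v\|^2/d^3$ to the left side of (5). Since $\rho\ge1/d$,

$$\frac{\rho^2(\lambda+1/d)}{d(\lambda+\rho)^2}\ge\frac1{d^2(1+d\lambda)}\ge\frac1{2d^3}.$$

The extra term is therefore absorbed by the right side of (5). ∎

## B. Proof of Theorem 1

We have $\epsilon_t(f)\ge\|f\|^2/(2d)$. So the zero output satisfies (3) if some epoch is longer than $d^3$. Splitting short epochs changes (3) only by a constant. In all remaining transfers, the parameter $\rho$ is bounded by a constant. The empirical inner products cost $O(d^3)$ operations and each pass costs $O(d^2)$, which gives the running time.

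Fix an epoch of length $\tau$. Put $\rho=1/(\eta d)$ and $\mu=\rho/s$, and define

$$u_t=\rho(K_t+\rho)^{-1},\qquad V_t=s(u_t+s)^{-1},\qquad G_t=I-V_t=\mu(K_t+\rho+\mu)^{-1}.$$

We track the error $e_t=f_t-f$ through $\|V_te_t\|^2$. Transfer $t$ is independent of $f_{t-1}$, so we condition on $e=e_{t-1}$. We drop the index $t$ where possible, and apply scalar inequalities in an eigenbasis of $K_t$.

**Ordinary transfers.** The mean of $e_t$ is $(1-\gamma)e-\gamma f$. By convexity, its squared weighted norm is at most

$$\langle e,V^2(1-\gamma)e\rangle+\langle f,V^2\gamma f\rangle.$$

By (4), $cs^2u\le V^2\gamma\le Cs^2u$. Since $V\le s(K+\rho)/\rho$, inequality (5) bounds the weighted variance by $C\eta s^2\langle e+f,u(e+f)\rangle$. For small enough $\eta$,

$$\mathbb E\|V_te_t\|^2\le\|V_te\|^2-cs^2\langle e,u_te\rangle+Cs^2\langle f,u_tf\rangle. \tag{11}$$

**Drift.** Suppose $t-1$ and $t$ lie in the epoch, and put $\delta=1/\tau$. Inverting (2), after adding a multiple of the identity, gives $e^{-\delta}G_t\preceq G_{t-1}\preceq e^\delta G_t$. Hence $\Delta=G_t-G_{t-1}$ satisfies

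$$|\langle a,\Delta b\rangle|\le2\delta\,\|G_t^{1/2}a\|\,\|G_t^{1/2}b\|.$$

Now $V_t^2-V_{t-1}^2=-2\Delta+G_t\Delta+\Delta G_{t-1}$. Both $\|G_t^{1/2}G_te\|$ and $\|G_t^{1/2}G_{t-1}e\|$ are at most $3\|G_t^{1/2}e\|$. Since $G_t\preceq u_t/s$,

$$\|V_te\|^2\le\|V_{t-1}e\|^2+\frac{C\delta}{s}\langle e,u_te\rangle. \tag{12}$$

Here $\delta/s=s^2/C_0^3$. For large $C_0$, the negative term of (11) absorbs the last term of (12).

**The closing transfer.** Its scale is $\rho'=\mu/\kappa$. Let $\gamma'$ be its damping function, and put $\psi=1-\gamma'$. By (4), $\psi\le\kappa\lambda/\mu$, and $\gamma'$ is within constant factors of $\rho'/(\lambda+\rho')$. Cauchy–Schwarz gives

$$\|\psi e-\gamma'f\|^2\le\langle e,\theta e\rangle+2\langle f,\gamma'f\rangle,\qquad\theta=\frac{\psi^2}{1-\gamma'/2}\le\min\{\psi,2\psi^2\}.$$

We claim that $\theta\le V^2(1-G/2)$ for small $\kappa$. Take a large constant $B$, and then $\kappa\le1/B$.

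- If $\lambda\ge B\mu$, then $\gamma'\ge c\min\{1,\mu/(\kappa\lambda)\}\ge3\mu/\lambda\ge3G$. So $\theta\le1-3G\le V^3=V^2(1-G)$.
- If $\lambda\le B\mu$, then $V\ge\lambda/((B+2)\mu)$. So $\theta\le2\kappa^2(B+2)^2V^2\le V^2/2$, after decreasing $\kappa$.

This proves the claim.

Since $\rho'\ge\rho+\mu$ and $u\le2G$, inequality (5) bounds the unweighted variance by

$$C\eta\langle e+f,V^2u(e+f)\rangle\le2C\eta\langle e+f,V^2G(e+f)\rangle.$$

For small $\eta$, its part in $e$ uses at most half of the slack $V^2G/2$. Also $V^2G\ge s^2u/8$, while $G$ and $\gamma'$ are at most $Cu/s$. Therefore

$$\mathbb E\|e_t\|^2\le\|V_te\|^2-cs^2\langle e,u_te\rangle+\frac Cs\langle f,u_tf\rangle. \tag{13}$$

The negative term again absorbs the last term of (12).

**Summation.** At the first step of the epoch, use $\|V_te\|\le\|e\|$. At the later steps, use (12). Since $\langle f,u_tf\rangle\le\epsilon_t(f)/\eta$, inequalities (11) and (13) give

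$$\mathbb E\|e_{\rm out}\|^2\le\mathbb E\|e_{\rm in}\|^2+Cs^2\sum_t\epsilon_t(f)+\frac Cs\max_t\epsilon_t(f),$$

where $t$ ranges over the epoch. By (2), these values $\epsilon_t(f)$ are within a factor 3 of each other. So the two added terms total at most $C\tau^{-2/3}\sum_t\epsilon_t(f)$.

The incoming error has coefficient one, and $e_0=0$. Summing over the epochs proves (3). ∎

## C. Proof of Theorem 2

The upper bounds follow from Theorem 1 and $\epsilon_t(f)\le1/d$. The zero output has error at most one. In (a), use a single epoch if $\delta T\le1$. Otherwise use epochs of length $\lfloor1/\delta\rfloor$, with the last possibly shorter. We now prove the lower bounds.

### C.1. The Environments

Fix an integer $1\le m\le d$. Put $\nu=m/(4d)$ and $q=20m$, and fix $\sigma\in[\nu,1]$. Let $x\sim N(0,I_{4+q})$, and identify each vector with the linear function of $x$ that it defines. From now on, $e_i$ denotes a coordinate vector.

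With probability $\nu$, a *reference feature* is a *carrier* $g/|g|$, where

$$g=(0,0,a,b/\sqrt q),\qquad a\sim N(0,I_2),\quad b\sim N(0,I_q).$$

Otherwise it is $\sqrt\sigma e_1$ or $\sqrt\sigma e_2$, with equal probabilities.

The reference kernel $K^\circ$ is diagonal. Its first two entries lie in $[\sigma/4,\sigma/2]$. The next two lie in $[\nu/5,\nu/2]$, because

$$\mathbb E[a_1^2/|g|^2]\ge(\mathbb E|a_1|)^2/\mathbb E|g|^2=2/(3\pi).$$

Block $t$ is the image of $d$ reference features under a deterministic matrix $R_t$. Here $R_1=I$ and $R_{t+1}=R_tF_t$, where $F_t$ rotates the first three coordinates.

Link $t$ joins blocks $t$ and $t+1$. It is *idle* if $F_t=I$. A *move* with generator $X$ and duration $\ell$ consists of $\ell$ consecutive links with $F_t=\exp(X/\ell)$.

### C.2. Losing the Orientation

Collect the vectors $a$ and $b$ of the carriers in block $t$ as the columns of two matrices. If there are fewer than $m$ columns, pad with independent Gaussian columns up to $m$. By rotation invariance, we may generate the two matrices as

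$$\mathrm{Rot}(\theta_t)A_t\quad\text{and}\quad\Theta_tB_t.$$

Here $A_t,B_t$ are standard Gaussian matrices, $\theta_t$ is a uniform angle and $\Theta_t$ is Haar on $O(q)$, all drawn independently.

Let $\mathcal Z$ consist of all feature types and all $A_t,B_t$. Put $\vartheta_t=\theta_{t+1}-\theta_t$ and $O_t=\Theta_t^\top\Theta_{t+1}$. These increments are independent and uniform, and they are independent of $(\mathcal Z,\theta_1)$. Define

$$Y_t=A_t^\top\mathrm{Rot}(\vartheta_t)A_{t+1}+B_t^\top O_tB_{t+1}/q.$$

The *record* consists of:

- $\mathcal Z$ and $\theta_1$;
- $Y_t$, for every idle link;
- $(\theta_t,\theta_{t+1},O_t)$, for every link in a move.

Given the features, the data of a task are Gaussian, with the Gram matrix of the observed functions as covariance. In a fixed environment, the record determines all these Gram matrices. So the learner's data can be simulated from the record, for any $N$.

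**Lemma 2.** *Let $L=\lceil C_1\log2T\rceil$, with $C_1$ a large constant. Consider a run of at least $m^3L$ idle links. Given $\mathcal Z$ and the matrices $Y_t$, the law of $\sum\vartheta_t$ over the run has expected total variation distance at most $1/(8T)$ from uniform.*

*Proof.* We use two standard facts.

1. The $m\times m$ corner $O$ of a Haar matrix in $O(q)$ has density proportional to $\det(I-O^\top O)^{(q-2m-1)/2}$ on $\{\|O\|<1\}$ (Eaton, 1989).
2. An $m\times m$ standard Wishart matrix $W$ with $19m$ or $20m$ degrees of freedom satisfies $\mathbb E\|W\|^4\le Cm^4$ and $\mathbb E\|W^{-1}\|^4\le Cm^{-4}$. This follows from the Gaussian singular value tail bounds in Halko et al. (2011), or from chi-square moments when $m=1$.

Extended by zero, the density of $O$ is continuously differentiable. Its score is $-(q-2m-1)\,O(I-O^\top O)^{-1}$. By invariance under signed permutations of rows and columns, the covariance of the score is $J$ times the identity, with

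$$J\le(q^2/m)\,\mathbb E\|(I-O^\top O)^{-1}\|^2.$$

Realize $O$ as the top block of $\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ is a $q\times m$ Gaussian matrix. Let $\Xi_2$ consist of its last $q-m$ rows. Then

$$\|(I-O^\top O)^{-1}\|\le\|\Xi^\top\Xi\|\,\|(\Xi_2^\top\Xi_2)^{-1}\|.$$

The second fact gives $J\le Cm$.

By Markov's inequality, with probability at least $1/2$ both blocks of a link have at most $m$ carriers. Condition on this event, and put $W_t=B_t^\top B_t$. Then $qW_t^{-1/2}Y_tW_{t+1}^{-1/2}$ is the sum of an independent copy of $O$ and

$$qW_t^{-1/2}A_t^\top\mathrm{Rot}(\vartheta_t)A_{t+1}W_{t+1}^{-1/2}.$$

We have $\mathbb E[A_tW_t^{-1}A_t^\top]=\frac m{q-m-1}I_2$. So the mean Fisher information of $Y_t$ about $\vartheta_t$ is

$$2Jq^2\Big(\frac m{q-m-1}\Big)^2\le Cm^3.$$

The prior is uniform, so this is also the mean of $I(p_t)=\int(p_t')^2/p_t$, where $p_t$ is the posterior density of $\vartheta_t$.

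Call the link *good* if both counts are at most $m$ and $I(p_t)\le I_0$. Choosing $I_0\ge1$ as a large multiple of $m^3$, each link is good with probability at least $1/4$. These events are independent on alternate links. By Chernoff's bound, the run has $n\ge m^3L/16$ good links, except with probability $e^{-m^3L/64}$.

For a good link and an integer $k\ne0$, write $r=|\hat p_t(k)|=\int\cos(k\vartheta-\varphi)\,p_t$ for a suitable phase $\varphi$. Integration by parts and Cauchy–Schwarz give

$$k^2r^2\le I_0\int\sin^2(k\vartheta-\varphi)\,p_t\le I_0(1-r^2).$$

Hence $r^2\le(1+k^2/I_0)^{-1}$. The increments are independent under the posterior. By Parseval, the $\chi^2$ divergence of their sum from uniform is at most

$$\sum_{k\ne0}(1+k^2/I_0)^{-n}\le4I_0\,e^{-(n-1)/(2I_0)}.$$

Since $m^3\le T$, a large $C_1$ completes the proof. ∎

### C.3. The Bound without Drift

Let a feature equal $e_1$ with probability $1/(2d)$ and zero otherwise, and take $f=e_1/\sqrt{2d}$. The last block is zero with probability at least $1/2$. Hence $\mathcal R\ge1/(4d)$.

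If $T>L$, use Section C.1 with all links idle, $f=\sqrt{\nu/5}\,e_3$, and

$$m=\min\big\{d,\lfloor((T-1)/L)^{1/3}\rfloor\big\}.$$

Let $\hat b\in\mathbb R^2$ be the covariance of the predictor with $\mathrm{Rot}(\theta_T)^\top(x_3,x_4)$. The joint law of this vector and block $T$ is determined by $\mathcal Z$, so $\hat b$ can be simulated from the record. Bessel's inequality gives

$$\|\hat f-f\|^2\ge\big|\hat b-\sqrt{\nu/5}\,\mathrm{Rot}(\theta_T)^\top(1,0)\big|^2.$$

If $\theta_T$ were uniform and independent of the record, the right side would be at least $\nu/5$ with probability at least $1/2$. By Lemma 2, the true probability is at least $3/8$. Together, the two examples give

$$\mathcal R\ge c\min\big\{1,\ \max\{1,(T/L)^{1/3}\}/d\big\}. \tag{14}$$

### C.4. The Hidden Rotation

**Lemma 3.** *Suppose $4S\ge4$ moves of duration $\ell$ can be placed among the links, each preceded by at least $m^3L$ idle links. Then there are two admissible environments, with drift at most $1/\ell$ during moves and no change elsewhere, such that every learner has error at least $c\min\{1,Sm/d\}$ in one of them.*

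*Proof.* Decrease $m$ and $S$ if necessary, so that $m\le d$ and $S\le1/\nu$. For a small constant $c_0$, set

$$\sigma=S\nu,\qquad\alpha=c_0/\sqrt S,\qquad f=\sqrt\sigma\,e_1/3,\qquad X_i=\alpha(e_3e_i^\top-e_ie_3^\top).$$

Environment $\pm$ repeats, $S$ times, the four moves with generators

$$X_1,\quad\pm X_2,\quad-X_1,\quad\mp X_2.$$

*Admissibility.* We have $K_t=R_tK^\circ R_t^\top$, and

$$\|(K^\circ)^{-1/2}X_i(K^\circ)^{1/2}\|\le2\alpha\sqrt{\sigma/\nu}=2c_0.$$

So the drift during a move is at most $4c_0/\ell\le1/\ell$.

One loop has product $\exp(\pm\alpha^2\Omega)+O(\alpha^3)$, where $\Omega=e_2e_1^\top-e_1e_2^\top$. All factors are orthogonal, so $j\le S$ loops have product

$$\exp(\pm j\alpha^2\Omega)+O(c_0^2\alpha). \tag{15}$$

It follows that $|\langle R_t^\top e_1,e_3\rangle|\le C\alpha$ at all times. Therefore

$$\|f\|_{K_t}^2\le\frac\sigma9\Big(\frac4\sigma+\frac{C\alpha^2}\nu\Big)=\frac{4+Cc_0^2}9\le1.$$

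*Indistinguishability.* Rotation of the $(e_3,e_4)$ plane by $\pi$ conjugates $X_2$ to $-X_2$. So the data of environment $-$ are obtained by applying the simulation of environment $+$ to a modified record. The modification adds $\pi$ to every angle $\theta_t$ in each $X_2$-move.

Consider an idealized record, in which the sum of the increments over the idle run before each move is replaced by an independent uniform angle. The starting angles of the moves are then independent and uniform, and independent of the increments inside moves and of everything else in the record. Its law is therefore invariant under the modification.

Given $\mathcal Z$ and the $Y_t$, the true sums are independent, and there are at most $T$ of them. By Lemma 2, the true and idealized records are within total variation $1/8$. Hence the two laws of $(\mathcal Z,\text{data})$ are within $1/4$.

*Separation.* Let $\hat b=\langle\hat f,R_Te_2\rangle$. It is the same function of $\mathcal Z$ and the learner's output in both environments. Also,

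$$\|\hat f-f\|^2\ge(\hat b-\langle f,R_Te_2\rangle)^2.$$

By (15), the two values of $\langle f,R_Te_2\rangle$ differ by

$$\tfrac13\sqrt\sigma\,\big(2\sin c_0^2+O(c_0^3)\big)\ge c\sqrt\sigma.$$

Le Cam's two-point bound gives an error of at least $c\sigma$ in one of the environments. ∎

### C.5. Placing the Moves

**Part (a).** For $\delta=0$, use (14). Otherwise put

$$\ell=\lceil1/\delta\rceil,\qquad L_0=\max\{\ell,L\},\qquad m=\lfloor(L_0/L)^{1/3}\rfloor,\qquad S=\Big\lfloor\frac{T-1}{8L_0}\Big\rfloor. \tag{16}$$

If $S\ge1$, Lemma 3 applies, and

$$Sm\ge cTL_0^{-2/3}L^{-1/3}\ge c\,\delta^{2/3}T/L.$$

If $S=0$, then $T\le16/\delta$ or $T$ is bounded by a constant. In either case $\delta^{2/3}T\le CT^{1/3}$. Combining these cases with (14) proves (a).

**Part (b).** Let $\Sigma=\sum_j\tau_j^{1/3}$. We use moves of duration one, placed at epoch boundaries.

Suppose first that the $n$ epochs of length at most $L$ contribute at least $\Sigma/2$. Then $n\ge\Sigma/(2L^{1/3})$. Take $m=1$, and place a move at every $(L+1)$-th boundary. If at least four moves fit, then $S\ge c\,\Sigma/L^{4/3}$ and Lemma 3 applies. Otherwise $\Sigma\le CL^{4/3}$, and (14) suffices.

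In the remaining case, some range $[\tau,2\tau)$ with integer $\tau>L$ contains $n$ epoch lengths, where $n\tau^{1/3}\ge c\,\Sigma/L$. Take $m=\lfloor((\tau-1)/L)^{1/3}\rfloor$, and place a move after each of these epochs except the last. If $n\ge5$, then $Sm\ge c\,\Sigma/L^{4/3}$ and Lemma 3 applies. If $n\le4$, then (14) suffices. ∎

## D. Proof of Theorem 3

For $\delta=0$ there is nothing to prove. Otherwise use the schedule (16). If $S=0$, then $\delta^{5/3}T^2\le CT^{1/3}$, and (14) suffices.

If $S\ge1$, decrease $m$ and $S$ as needed so that $m\le d$ and $S\le\nu^{-1/2}$. Repeat the construction of Lemma 3 with

$$\sigma=1,\qquad f=e_1/3,\qquad X_1=a\,e_3e_1^\top,\qquad X_2=b\,e_1e_3^\top,\qquad a=c_0\sqrt\nu,\quad b=c_0.$$

Let $P_t$ be the law of $R_t^{-\top}x'$, where $x'$ is standard Gaussian. The norm of a vector $v$ under $P_t$ is then $|R_t^{-1}v|$.

*Admissibility.* Both $\|X_i\|$ and $\|(K^\circ)^{-1/2}X_i(K^\circ)^{1/2}\|$ are at most $2c_0$. So both drift conditions hold.

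In the basis $(e_1,ae_3)$, direct multiplication shows that the inverse of one loop is

$$I+z\begin{pmatrix}1+z&-z\\1&-1\end{pmatrix},\qquad z=\pm ab,\qquad S|z|\le c_0^2.$$

In the standard basis, one loop is also $I+O(ab)$. Hence, at all times, $\|R_t-I\|\le Cc_0$ and the third coordinate of $R_t^{-1}e_1$ is $O(a)$.

For small $c_0$, the squared norms therefore stay within a factor 2, and $\|f\|_{K_t}\le1$. Halving $f$ and all features ensures (1) under every $P_t$, and changes only the constants.

*Indistinguishability.* Task $t+1$ observes the inner products of a standard Gaussian vector with the reference features of block $t+1$, and with $F_t^{-1}$ applied to those of block $t$. Its law is determined by the same record as before. Changing the sign of $X_2$ again amounts to adding $\pi$ to the angles of the $X_2$-moves. So the two laws of $(\mathcal Z,\text{data})$ are within total variation $1/4$.

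*Separation.* Under $P_T$, the coefficient of $x'_1$ in $f$ is a fixed multiple of

$$\langle R_T^{-1}e_1,e_1\rangle=1\pm Sab+O\big((Sab)^2\big).$$

The covariance of $\hat f$ with $x'_1$ is determined by $\mathcal Z$ and the learner's output. The two-point bound gives an error of at least $cS^2\nu$. In terms of the original values in (16), this is at least

$$c\min\{1,S^2m/d\}\ge c\min\Big\{1,\frac{\delta^{5/3}T^2}{dL^2}\Big\}.\qquad∎$$
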